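# Drift-Independent Running Costs for Predefined-Time Optimal Control of Fully Actuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a running cost that enforces a predefined settling time can be chosen before the drift has been identified. The plant is fully actuated, its drift belongs to a known class, and no bound on the drift weights is available. A cost is called universal if, for every drift in the class and every initial state, optimal trajectories exist and reach the origin by the assigned deadline. An explicit two-power cost is shown to be universal for all homogeneous drifts of a given degree, with a gain independent of the dimension. For linear drifts and a quadratic input penalty, the deadline is the exact supremum of the settling times over all dimensions. A cost of the same form is universal for every o-minimal family of gradient drifts. In contrast, no continuous time-invariant cost that is uniformly superlinear in the input is universal for the drifts with linear and quadratic terms in dimension seven or higher. In dimension nine or higher, the dictionary of all monomials with degrees in a given finite set admits such a universal cost if and only if the set has one element. The results concern exact minimizers, and no learning law is analyzed.

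## 1. Introduction

Integral reinforcement learning (IRL) approximates an optimal policy from trajectory data without evaluating the drift (Vrabie and Lewis, 2009; Modares et al., 2014). The designer supplies a running cost, and the optimal closed loop inherits its behavior from that cost. When the state must reach the origin by a deadline independent of the initial condition (Polyakov, 2012), the deadline has to be encoded in the cost.

The usual encoding is inverse-optimal. A Lyapunov decay is prescribed, and the Hamilton–Jacobi–Bellman equation is solved for the cost (Haddad and L'Afflitto, 2016; Jiménez-Rodríguez et al., 2017). However, the resulting cost contains the drift. Vu (2026a,b) therefore expands the drift in a known dictionary, identifies the weights, builds the cost from the estimate, and applies IRL to the actual plant. In that architecture the identifier serves only to construct the cost.

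Other studies fix the cost directly. Gugat et al. (2020) obtained exact arrival for linear systems from nonsmooth tracking terms, using sufficiently large or time-singular weights. Weng et al. (2026) proved finite-time stabilization of a known single-input integrator chain, using a power of the input and a homogeneous state penalty. They listed fixed-time stabilization and model perturbations as further directions. These works do not give one time-invariant cost with a deadline common to an unbounded class of drifts.

An elementary linear-quadratic fact suggests that such a cost may exist. For $\dot x=Ax+u$ and the cost $|u|^2+\kappa^2|x|^2$, the stabilizing Riccati solution satisfies
$$(A-P)^\top P+P(A-P)=-(\kappa^2I+P^2)\preceq-2\kappa P .$$
The optimal decay rate is thus at least $\kappa$ for every $A$. The question considered here is whether a deadline can be assigned in the same way: does the cost need the identified weights, or only the dictionary?

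For fully actuated plants, the paper makes three contributions.

1. One explicit cost assigns the deadline to all homogeneous drifts of a given degree, in every dimension (Theorem 2). For linear drifts and a quadratic input penalty, the resulting dimension-independent bound is exact (Theorem 3).

2. A cost of the same form assigns the deadline to any o-minimal family of gradient drifts, including the polynomial gradients of bounded degree in a fixed dimension (Theorem 4).

3. If the dictionary contains all monomials of two different degrees and the dimension is at least nine, every continuous, time-invariant, uniformly superlinear cost fails (Theorem 5). Dimension seven suffices for degrees one and two. With Theorem 2, this gives a necessary and sufficient condition (Corollary 1).

*Notation:* $|\cdot|$ is the Euclidean norm, $v_+=\max\{v,0\}$, and $\mathbb C$ is identified with $\mathbb R^2$. The Bessel function of order zero is $J_0(\lambda)=\frac1{2\pi}\int_0^{2\pi}e^{-i\lambda\sin\theta}d\theta$. A family $\mathcal U$ of functions on $[0,T]$ is uniformly integrable if $\sup_{u\in\mathcal U}\int_0^T(|u|-L)_+dt\to0$ as $L\to\infty$. Such a family is bounded in $L^1$ and has equicontinuous primitives.

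## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

The plant is
$$\dot x=f(x)+u,\qquad x\in\Omega,\quad u\in\mathbb R^n. \tag{1}$$
Every drift $f$ is locally Lipschitz with $f(0)=0$. The operating set $\Omega$ is a closed neighborhood of the origin, and $\Omega=\mathbb R^n$ unless stated otherwise.

**Remark 1 (Full actuation).** The small-control hypotheses of Vu (2026a, Lemma 3) lead locally to (1). For an input matrix $g$ and a positive-definite $V_d$, they give $|g^\top\nabla V_d|\ge c|\nabla V_d|>0$ for small $x\neq0$. Given a unit vector $\nu$, the gradient $\nabla V_d$ is parallel to $\nu$ at a maximizer of $\nu^\top x$ over a small sublevel set. Shrinking that set yields $|g(0)^\top\nu|\ge c$. Hence $g$ has full row rank near the origin, and $g(x)u$ can be taken as the input.

**Assumption 1 (Running cost).** The function $\ell:\Omega\times\mathbb R^n\to\mathbb R$ is continuous, $\ell(0,0)=0$, and
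$$\ell(x,u)\ge\Theta(|u|)-C_\ell ,$$
where $C_\ell\ge0$, $\Theta\ge0$ is continuous, $\Theta(0)=0$, and $\Theta(v)/v\to\infty$ as $v\to\infty$.

Neither convexity nor positivity is required. On a compact $\Omega$, Assumption 1 covers the inverse-optimal costs $L_1(x)u+L_2(x)+u^\top Ru$ with continuous coefficients, $L_2(0)=0$ and $R\succ0$.

A trajectory is *admissible* if it is locally absolutely continuous, stays in $\Omega$, and tends to zero. Its cost is $\mathcal J=\liminf_{t\to\infty}\int_0^t\ell(x,u)\,ds$. It is *optimal* if it minimizes $\mathcal J$ among admissible trajectories with the same initial state.

**Definition 1 (Universal cost).** The cost $\ell$ is universal for a class $\mathcal F$ with deadline $T_s$ if, for every $f\in\mathcal F$ and every initial state, an optimal trajectory exists and every optimal trajectory satisfies $x(t)=0$ for all $t\ge T_s$.

Only the cost is independent of $f$. The optimal input depends on $f$ and is the target of the learning stage.

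### 2.2. Classes of Unknown Drifts

For $d\ge1$, let $\mathcal H_d^n$ be the class of drifts on $\mathbb R^n$ with $f(\lambda x)=\lambda^df(x)$ for all $\lambda>0$. The class $\mathcal H_1^n$ contains all linear maps and all ReLU networks without biases.

For a finite nonempty set $D$ of positive integers, let $\sigma_f(x)$ list all monomials in $n$ variables with degrees in $D$. Define $\mathcal P_D^n=\{W^\top\sigma_f\}$, where the weight matrix $W$ is arbitrary.

A family $\{f_W\}$ with finitely many real parameters is *o-minimal* if $(W,x)\mapsto f_W(x)$ is definable in an o-minimal expansion of the real field. Polynomials of bounded degree form such a family. So do Gaussian radial basis function networks and $\tanh$ networks of fixed size with all parameters free, and their gradients (Wilkie, 1996). The following property of these families will be used.

**Theorem 1 (Quasi-convex decomposition; Kurdyka and Parusiński, 2006; see also Kocel-Cynk, 2007).** *Let $A\subset\mathbb R^p\times\mathbb R^n$ be definable in an o-minimal expansion of the real field. There exist $M,N<\infty$ such that every fiber $A_w\subset\mathbb R^n$ is a union of at most $N$ definable sets, within each of which any two points $x,x'$ can be joined by a curve of length at most $M|x-x'|$.*

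## 3. Drift-Independent Construction of the Predefined-Time Cost

Throughout this section,
$$\ell(x,u)=|u|^k+q(|x|),\qquad q(r)=\kappa^k(r^\alpha+r^\beta),\qquad 1<\alpha<k<\beta, \tag{2}$$
with $\kappa>0$. If $k=2$ and $f=\nabla h$, expanding the square gives the standard identity
$$\int_{t_1}^{t_2}\ell\,dt=\int_{t_1}^{t_2}\big(|\dot x|^2+|f(x)|^2+q(|x|)\big)dt+2h(x(t_1))-2h(x(t_2)). \tag{3}$$

**Lemma 1 (Existence of optimal trajectories).** *Suppose that either (a) $|f(x)|\le C|x|^{\beta+1}$ for $|x|\ge1$, or (b) $k=2$ and $f=\nabla h$. Then an optimal trajectory of finite cost exists from every initial state. An optimal trajectory that reaches the origin remains there.*

*Proof.* Moving to the origin along a segment has finite cost. Consider a minimizing sequence.

In case (a), $\frac d{dt}\log|x|\le C|x|^\beta+|u|\le C'\ell$ whenever $|x|\ge1$. In case (b), (3) bounds $\int2\sqrt{q(|x|)}\,|\dot x|\,dt$. In both cases the states are uniformly bounded.

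The inputs are bounded in $L^k$, so the states are equicontinuous. Along a subsequence, the inputs converge weakly and the states converge locally uniformly to a solution of (1). By lower semicontinuity, its cost does not exceed the infimum. The limit state is uniformly continuous and $\int|x|^\alpha dt<\infty$, so it tends to zero. The last assertion follows from positivity of (2). ∎

### 3.1. Homogeneous Drifts

The comparison function used below comes from the scaling symmetry of the drift. Its derivation follows the classical Noether and virial method; see Torres (2002) for Noether's theorem in optimal control.

**Theorem 2 (Universal cost for homogeneous drifts).** *Let $d\ge1$ and $\max\{1,d-1\}<\alpha<k<\beta$. Set $k'=k/(k-1)$, $\mu=kd-d+1$, and*
$$\psi(Z)=\min_{r>0}\Big\{(\alpha-d+1)r^\alpha+(\beta-d+1)r^\beta+\mu\Big(\frac Z{kr}\Big)^{k'}\Big\},\qquad \gamma=\int_0^\infty\frac{dZ}{\psi(Z)}. \tag{4}$$
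*Then $\gamma<\infty$. If $\kappa\ge\gamma/T_s$, the cost (2) is universal for $\mathcal H_d^n$ with deadline $T_s$, for every $n$.*

*Proof.* The function $\psi$ is positive and continuous on $(0,\infty)$. Retaining only one state term in (4) gives
$$\psi(Z)\ge c_\theta Z^{1/(1-1/k+1/\theta)},\qquad\theta\in\{\alpha,\beta\},$$
with $c_\theta>0$. The exponent is below one for $\theta=\alpha$ and above one for $\theta=\beta$. Hence $\gamma<\infty$.

Lemma 1(a) gives existence. Let $(x,u)$ be any optimal pair. Take a smooth $\eta$ with $\eta(0)=0$ and compactly supported derivative, and define
$$\lambda=e^{\epsilon\eta},\qquad\tau(t)=\int_0^t\lambda^{1-d}ds,\qquad x_\epsilon(\tau(t))=\lambda(t)x(t).$$
By homogeneity, $x_\epsilon$ is an admissible trajectory from the same initial state, with input $\lambda^d(u+\epsilon\dot\eta x)$ at time $\tau(t)$. Its cost is
$$\int_0^\infty\Big[\lambda^\mu|u+\epsilon\dot\eta x|^k+\kappa^k\big(\lambda^{\alpha-d+1}|x|^\alpha+\lambda^{\beta-d+1}|x|^\beta\big)\Big]dt .$$
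Since $\eta$ is bounded, dominated convergence permits differentiation at $\epsilon=0$. Optimality yields
$$\int_0^\infty\big(\eta\,\mathcal D+k\dot\eta\,|u|^{k-2}u^\top x\big)dt=0, \tag{5}$$
where
$$\mathcal D=\mu|u|^k+\kappa^k\big[(\alpha-d+1)|x|^\alpha+(\beta-d+1)|x|^\beta\big]$$
is nonnegative and integrable.

Let $S(t)=\int_t^\infty\mathcal D\,ds$. Then $\int\eta\mathcal D\,dt=\int\dot\eta S\,dt$. Since $\dot\eta$ is an arbitrary test function, (5) gives
$$S=-k|u|^{k-2}u^\top x\quad\text{almost everywhere}. \tag{6}$$
The drift does not appear in this identity. For almost every $t$ with $S(t)>0$, it implies $x\ne0$ and $|u|^k\ge(S/(k|x|))^{k'}$. Therefore $Z=S/\kappa^{k-1}$ satisfies
$$\dot Z=-\kappa^{1-k}\mathcal D\le-\kappa\,\psi(Z).$$
While $Z>0$, the quantity $\int_0^{Z(t)}ds/\psi(s)\le\gamma$ decreases at rate at least $\kappa$. Thus $S(\gamma/\kappa)=0$, which forces $x(t)=0$ for $t\ge\gamma/\kappa$. ∎

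**Remark 2 (An explicit cost).** A quadratic input penalty is allowed when $d<3$. Take $d=1$, $k=2$, $\alpha=3/2$ and $\beta=4$. Retaining the $\alpha$-term of (4) for $Z\le1/2$ and the $\beta$-term for $Z\ge1/2$ gives $\gamma\le4\cdot3^{-1/7}+2<6$. Hence
$$\ell=|u|^2+(6/T_s)^2\big(|x|^{3/2}+|x|^4\big)$$
assigns the deadline $T_s$ to $\dot x=Ax+u$ for every square matrix $A$.

### 3.2. Exactness of the Deadline for Linear Drifts

**Theorem 3 (Exact dimension-independent deadline).** *Let $d=1$, $k=2$ and $\kappa=\gamma/T_s$ in Theorem 2. For every $T'<T_s$, there exist $n$, a constant matrix $A\in\mathbb R^{n\times n}$, and an initial state whose optimal trajectory for $\dot x=Ax+u$ satisfies $x(T')\neq0$.*

*Proof.* We first construct a slow extremal of a scalar time-varying plant. Let
$$\Psi(S)=\min_{r>0}\Big\{rq'(r)+\frac{S^2}{2r^2}\Big\}=\kappa^2\psi(S/\kappa),$$
so that $\int_0^\infty dS/\Psi=T_s$. The minimizer solves $S^2=r^3(rq')'$ and depends smoothly on $S>0$.

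Choose $0<S_1<S_0$ with $\int_{S_1}^{S_0}dS/\Psi>T'$. Choose a smooth positive function $R$ on $(0,S_0]$ that equals the minimizer on $[S_1,S_0]$ and satisfies $S=2R\sqrt{q(R)}$ for small $S$. The solution of
$$\dot S=-Rq'(R)-\frac{S^2}{2R^2},\qquad S(0)=S_0,$$
reaches zero at a time $\tau\in(T',T_s]$. With $r=R(S)$, $v=S/(2r)$ and $a=(\dot r+v)/r$, differentiation gives
$$\dot r=ar-v,\qquad\dot v=-av-\tfrac12q'(r). \tag{7}$$
Near $\tau$, one has $v=\sqrt{q(r)}=-\dot r$, and hence $a=0$. Thus $a$ is continuous on $[0,\tau]$, and $r(\tau)=v(\tau)=0$.

Next, we embed this extremal in a time-invariant plant. Extend $a$ to an even $2\tau$-periodic function. Take as state space the real trigonometric polynomials of period $2\tau$ and degree at most $N$, with the $L^2$ inner product and orthogonal projection $\Pi$. Define
$$A\phi=-\phi'+\Pi(a\phi).$$
Differentiation is skew-symmetric, so $\|e^{At}\|\le e^{t\|a\|_\infty}$ for $t\ge0$ and every $N$.

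Let $\varphi(t)$ be the Dirichlet kernel centered at $t$ and normalized to unit norm. Then
$$A\varphi=\dot\varphi+a(t)\varphi+\varepsilon,\qquad A^\top\varphi=-\dot\varphi+a(t)\varphi+\varepsilon,$$
where $\varepsilon(t)=\Pi\big((a-a(t))\varphi(t)\big)$. Since $\varphi(t)^2$ is a Fejér kernel and $a$ is uniformly continuous, $\varepsilon_N:=\sup_t|\varepsilon(t)|\to0$ as $N\to\infty$.

Set $\bar x=r\varphi$ and $p=v\varphi$ on $[0,\tau]$, and set $\bar x=0$ afterward. By (7), the input of $\bar x$ is $\bar u=-p-r\varepsilon$, and
$$\dot p+A^\top p=-\tfrac12q'(r)\varphi+v\varepsilon .$$
Let $(x,u)$ be optimal from $\bar x(0)$, and write $\tilde x=x-\bar x$ and $\tilde u=u-\bar u$. The product $\langle p,\tilde x\rangle$ vanishes at $0$ and at $\tau$. Integrating its derivative gives
$$\int_0^\tau\big(\langle q'(r)\varphi,\tilde x\rangle+2\langle\bar u,\tilde u\rangle\big)dt=2\int_0^\tau\langle\varepsilon,v\tilde x-r\tilde u\rangle\,dt .$$
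Moreover, $\sup_{[0,\tau]}|\tilde x|\le C\|\tilde u\|_{L^2(0,\tau)}$, with $C$ independent of $N$. Convexity of $q(|\cdot|)$ therefore yields
$$0\ge\mathcal J(x)-\mathcal J(\bar x)\ge\|\tilde u\|_{L^2(0,\tau)}^2-C'\varepsilon_N\|\tilde u\|_{L^2(0,\tau)} .$$
Consequently, $\tilde x\to0$ uniformly on $[0,\tau]$, and $|x(T')|\to r(T')>0$. ∎

### 3.3. Gradient Drifts

For a gradient drift, (3) turns optimal trajectories into weighted shortest paths, whose duration can be bounded by Theorem 1. Kurdyka (1998) used o-minimality to bound the length of uncontrolled gradient trajectories.

**Theorem 4 (Universal cost for gradient families).** *Let $\mathcal F$ be an o-minimal family of gradient drifts on $\mathbb R^n$, and let $k=2$. There is a constant $C(\mathcal F,\alpha,\beta)$ such that (2) is universal for $\mathcal F$ with deadline $T_s$ whenever $\kappa\ge C(\mathcal F,\alpha,\beta)/T_s$.*

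*Proof.* Lemma 1(b) gives existence. Apply Theorem 1 to the sets
$$\{x:\ r_1<|x|\le r_2,\ \ s_1\le|f_W(x)|^2<s_2\},$$
with parameters $(W,r_1,r_2,s_1,s_2)$. The resulting constants $M,N$ depend only on $\mathcal F$.

Fix $f\in\mathcal F$ and put $\omega_j=\sqrt{q(2^j)}$. For integers $i\ge0$ and $j$, the sets
$$A_{ij}=\big\{x:\ 2^{j-1}<|x|\le2^j,\ \ 4^i\omega_j^2\le|f(x)|^2+\omega_j^2<4^{i+1}\omega_j^2\big\}$$
belong to this family and cover $\mathbb R^n\setminus\{0\}$. On $A_{ij}$,
$$2^{-\beta}4^i\omega_j^2\le|f(x)|^2+q(|x|)\le4^{i+1}\omega_j^2. \tag{8}$$

Let $X$ be one of the pieces of $A_{ij}$, and suppose that an optimal trajectory lies in $X$ at times $t_1<t_2$. Replace the intervening arc by a curve in $X$ of length at most $2^{j+1}M$, traversed at speed $2^{i+1}\omega_j$, and shift the remaining trajectory in time. The boundary terms in (3) are unchanged. Optimality and the upper bound in (8) give
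$$\int_{t_1}^{t_2}\big(|f(x)|^2+q(|x|)\big)dt\le8M\,2^{i+j}\omega_j .$$
By the lower bound in (8), the time spent in $X$ between $t_1$ and $t_2$ is at most $8M2^\beta2^{j-i}/\omega_j$. Since the two visits are arbitrary, this bounds the total time in $X$.

Summing over all pieces, the time spent away from the origin is at most
$$\frac{16MN2^\beta}{\kappa}\sum_{j\in\mathbb Z}\frac{2^j}{\sqrt{2^{j\alpha}+2^{j\beta}}}=:\frac{C(\mathcal F,\alpha,\beta)}\kappa .$$
The series converges because $\alpha<2<\beta$. The last assertion of Lemma 1 completes the proof. ∎

## 4. Nonexistence Analysis for Mixed-Degree Dictionaries

### 4.1. A Quadratic Ratchet

The obstruction is a drift under which the only inexpensive route to the origin is very long. Its model is
$$\dot\rho=\Gamma\rho\,(y-B(\rho))^2+u_1,\qquad\dot y=u_2 .$$
For large $\Gamma$, the variable $\rho$ can be decreased cheaply only while $y$ follows $B(\rho)$. A polynomial $B:[0,1]\to[0,1]$ of fixed degree cannot have arbitrarily large variation. A fast oscillation will therefore be used to generate $B(\rho)=J_0(K\rho)^2$.

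Let $\xi=(c,z,b,w,y)\in\mathbb C^2\times\mathbb R^3=\mathbb R^7$. For positive parameters $K,\Gamma,a$, consider
$$\begin{aligned}
\dot c&=(ia^2+\Gamma w)\,c+u_c,\\
\dot z&=iKa^2(\operatorname{Re}c)\,z-a(z-1)+u_z,\\
\dot b&=-a\big(b-|z|^2\big)+u_b,\\
\dot w&=-a\big(w-(y-b)^2\big)+u_w,\\
\dot y&=u_y .
\end{aligned} \tag{9}$$
Write this as $\dot\xi=F(\xi)+u$. The polynomial $F$ has degree two and vanishes at $\xi^*=(0,1,1,0,1)$. The initial state is
$$\xi_0=\big(1,\ J_0(K),\ B(1),\ 0,\ B(1)\big).$$

**Remark 3 (Sources of the construction).** The appearance of $J_0$ under fast phase modulation is classical (see Dunlap and Kenkre, 1986). So is the use of auxiliary variables to lower the degree of a system (Kerner, 1981). Bobieński and Żołądek (2007) used additional variables driven by a planar oscillation to obtain a polynomial system with infinitely many limit cycles. Here the averaged behavior must persist although the input acts on every variable, including the fast ones.

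**Lemma 2 (Uniform filtering).** *Let $h(t,\theta)$ range over a uniformly bounded family of continuous functions that are $2\pi$-periodic in $\theta$ and equicontinuous in $t\in[0,T]$, uniformly in $\theta$. Let $\bar h(t)$ be the mean over $\theta$, and let $v$ range over a uniformly integrable family. If*
$$\dot\zeta=-a\big(\zeta-h(t,a^2t)-\Delta(t)\big)+v,\qquad\zeta(0)=\bar h(0),$$
*then $\|\zeta-\bar h\|_\infty\le\|\Delta\|_\infty+o(1)$ as $a\to\infty$, uniformly over both families.*

*Proof.* The proof is given in Appendix A. ∎

**Lemma 3 (Reduction under arbitrary inputs).** *Fix $T,K,\Gamma$ and a uniformly integrable family $\mathcal U$ on $[0,T]$. The solutions of (9) from $\xi_0$ exist on $[0,T]$ and are bounded uniformly in $a\ge1$ and $u\in\mathcal U$. As $a\to\infty$, uniformly in $t$ and $u$,*
$$|z|^2=B(|c|)+o(1),\qquad w=\big(y-B(|c|)\big)^2+o(1). \tag{10}$$

*Proof.* Since $\frac d{dt}|z|\le-a(|z|-1)+|u|$, both $|z|$ and $|y|$ are at most $1+\|u\|_{L^1}$. The filter equations then bound $b$ and $w$ in turn. Finally, $\frac d{dt}|c|\le\Gamma|w||c|+|u|$ bounds $c$.

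The variable $\tilde c=e^{-ia^2t}c$ has derivative $\Gamma w\tilde c+e^{-ia^2t}u_c$. Hence $\tilde c$, $|c|$ and $y$ are equicontinuous, uniformly in $a$ and $u$.

For $\zeta=e^{-iK\operatorname{Im}c}z$, the terms of order $a^2$ cancel, and
$$\dot\zeta=-a\big(\zeta-h(t,a^2t)\big)+v,$$
where
$$h(t,\theta)=e^{-iK\operatorname{Im}(e^{i\theta}\tilde c(t))},\qquad v=e^{-iK\operatorname{Im}c}u_z-iK\operatorname{Im}(\Gamma wc+u_c)\,\zeta .$$
The functions $v$ are uniformly integrable, and $\bar h=J_0(K|c|)$. Lemma 2 gives the first relation in (10). Applying it to $b$ with $h=B(|c|)$, and then to $w$ with $h=(y-B(|c|))^2$, gives the second. The choice of $\xi_0$ supplies all three initial conditions. ∎

**Proposition 1 (Ratchet property).** *There is an absolute constant $C_0$ with the following property. Let $T>0$ and $\Lambda\ge1$, and let $\mathcal U$ be a uniformly integrable family on $[0,T]$ with $\|u\|_{L^1}\le\Lambda$ for all $u\in\mathcal U$. Then $K,\Gamma,a$ and $\rho_*>0$ can be chosen so that:*

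*(i) for every $u\in\mathcal U$, the solution of (9) from $\xi_0$ satisfies $|c|>\rho_*$ and $|z|<1/2$ on $[0,T]$;*

*(ii) some input with $|u|\le2$ steers $\xi_0$ to $\xi^*$ in time at most $\Lambda+C_0$, with $|\xi|\le\sqrt5$ and $|\xi-\xi^*|\le3$ throughout.*

*Proof.* The classical expansion (Watson, 1944)
$$J_0(\lambda)=\sqrt{2/(\pi\lambda)}\cos(\lambda-\pi/4)+O(\lambda^{-3/2})$$
gives a constant $\lambda_0>0$ with $|J_0|\le1/3$ on $[\lambda_0,\infty)$. Since the harmonic series diverges, it also shows that $J_0^2$ has infinite variation there. Choose $K$ so that the variation on $[\lambda_0,K]$ equals $\Lambda+2$, and set $\rho_*=\lambda_0/K$.

The analytic function $B$ is piecewise monotone. Hence there are points $1=\rho_0>\dots>\rho_m=\rho_*$ with
$$\sum_{j=1}^m|B(\rho_j)-B(\rho_{j-1})|=\Lambda+2 .$$
Let $\eta=1/(4m)$. Choose $\delta>0$, smaller than every gap $\rho_{j-1}-\rho_j$, such that $|B-B(\rho_j)|\le\eta$ on $I_j=[\rho_j,\rho_j+\delta]$ for $j=1,\dots,m$. By uniform integrability, choose $\Gamma$ so that
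$$\int_0^T\big(|u|-\tfrac12\Gamma\rho_*\eta^2\big)_+dt<\delta\qquad\text{for all }u\in\mathcal U. \tag{11}$$
We show that both claims hold for all sufficiently large $a$.

*(i)* Write $\rho=|c|$. By Lemma 3, for large $a$ one has $w\ge(y-B(\rho))^2-\eta^2/2$. Suppose that $\rho$ reaches $\rho_*$ by time $T$. It then crosses $I_1,\dots,I_m$ downward during successive time intervals, staying in $I_j$ during the $j$th one.

If $|y-B(\rho)|\ge\eta$ throughout one crossing, then
$$-\dot\rho\le|u|-\Gamma w\rho\le|u|-\tfrac12\Gamma\rho_*\eta^2$$
there. Integration contradicts (11). Hence there are times $0=t_0<t_1<\dots<t_m$ with $|y(t_j)-B(\rho_j)|\le2\eta$. It follows that
$$\Lambda\ge\int_0^T|u_y|\,dt\ge\sum_{j=1}^m|y(t_j)-y(t_{j-1})|\ge\Lambda+2-4m\eta=\Lambda+1,$$
a contradiction. Thus $\rho>\rho_*$ on $[0,T]$, and (10) gives $|z|\le1/3+o(1)<1/2$.

*(ii)* Let $(\rho(t),y(t))$ traverse the graph of $B$ at unit speed from $\rho=1$ to $\rho=0$. This takes time at most $\Lambda+3+V_0$, where $V_0$ is the variation of $J_0^2$ on $[0,\lambda_0]$. Prescribe $c=\rho e^{ia^2t}$, and let $z,b,w$ evolve without input. Then $|c|,|z|\le1$ and $b,w,y\in[0,1]$.

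The required inputs are $u_c=(\dot\rho-\Gamma w\rho)e^{ia^2t}$ and $u_y=\dot y$, so $|u|\le1+\Gamma w\le1+\Gamma$. Apply Lemma 3 on this time interval to the family of all inputs bounded by $1+\Gamma$. Since $y=B(|c|)$, it gives $w\to0$ uniformly. Hence $|u|\le2$ for large $a$.

At the end of the traversal, $c=0$ and $y=1$. Apply in succession:

- $u_z=(1-z)/|1-z|$ until $z=1$;
- $u_b=1$ until $b=1$;
- $u_w=-1$ until $w=0$.

All other inputs are zero. These stages take time at most $2$, $1$ and $1$, and they preserve the component bounds above. The claim follows with $C_0=V_0+7$. ∎

### 4.2. Realization with Any Two Degrees

**Proposition 2 (Degree embedding).** *Suppose that $D$ has at least two elements and $n\ge9$, or that $\{1,2\}\subseteq D$ and $n\ge7$. Let $\Lambda\ge1$, and let $\mathcal U\subset L^1([0,T];\mathbb R^n)$ be uniformly integrable with $\|u\|_{L^1}\le\Lambda-T$ for all $u\in\mathcal U$. Then there exist $f\in\mathcal P_D^n$ and $x_0$ such that:*

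*(i) for every $u\in\mathcal U$, the solution from $x_0$ satisfies $|x|>1/2$ on $[0,T]$;*

*(ii) some trajectory from $x_0$ with $|x|,|u|\le3$ reaches the origin in time at most $\Lambda+C_0+3$.*

*Proof.* Surplus coordinates are given zero drift and zero initial value. If $\{1,2\}\subseteq D$, use Proposition 1 with $x=\xi-\xi^*$, noting that $|x|\ge|z-1|$.

Otherwise, $D$ contains $d_1<d_2$ with $d_2\ge3$. Let $x=(\xi,s,\sigma)\in\mathbb R^9$. Choose $F$ by applying Proposition 1 to
$$\mathcal U'=\{u_\xi+\Delta:\ u\in\mathcal U,\ \|\Delta\|_\infty\le1\}.$$
By Lemma 3, the corresponding solutions lie in a compact set $\mathcal K$. With $x_0=(\xi_0,1,1)$ and a gain $N>0$, consider
$$\begin{aligned}
\dot\xi&=s^{d_2}F(\xi/s)+u_\xi,\\
\dot s&=N\big(\sigma^{d_1}-s^{d_2}\big)+u_s,\\
\dot\sigma&=N|c|^2\big(s^{d_2-2}-\sigma^{d_2-2}\big)+u_\sigma .
\end{aligned} \tag{12}$$
This drift is polynomial, and each of its monomials has degree $d_1$ or $d_2$.

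*(i)* Let $\Delta=s^{d_2}F(\xi/s)-F(\xi)$. Choose $\delta\in(0,1/2]$ such that $|\Delta|\le1/2$ whenever $\xi\in\mathcal K$ and $|\log s|\le\delta$. Fix $\theta\in(d_1/d_2,1)$ and, for $s,\sigma>0$, set
$$Y=\max\{|\log s|,\ \theta|\log\sigma|\}.$$

If $Y=|\log s|>0$, then $d_1|\log\sigma|<d_2|\log s|$, so $\sigma^{d_1}-s^{d_2}$ and $\log s$ have strictly opposite signs. If $Y=\theta|\log\sigma|>0$, then $|\log s|<|\log\sigma|$, so $s^{d_2-2}-\sigma^{d_2-2}$ and $\log\sigma$ have strictly opposite signs. By compactness, there are $c_1,C_1>0$, independent of $N$, such that almost everywhere
$$\dot Y\le C_1(|u|-c_1N)\qquad\text{whenever }\ \delta/2\le Y\le\delta\ \text{ and }\ |c|\ge\rho_* .$$
Choose $N$ so that $C_1\int_0^T(|u|-c_1N)_+dt<\delta/2$ for all $u\in\mathcal U$.

Initially, $\Delta=0$ and $Y=0$. As long as $|\Delta|\le1$ and $Y\le\delta$, the component $\xi$ agrees with a solution of (9) with input in $\mathcal U'$. Hence $\xi\in\mathcal K$ and $|c|>\rho_*$. These facts improve the two bounds to $|\Delta|\le1/2$ and $Y<\delta$. By continuity, the bounds persist on $[0,T]$. Therefore $|x|\ge s\ge e^{-1/2}>1/2$.

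*(ii)* With $u_s=u_\sigma=0$, one has $s=\sigma=1$. Proposition 1(ii) then steers the state to $(\xi^*,1,1)$ with $|x|\le\sqrt7$. The drift of (12) vanishes on the curve $(s\xi^*,s,s^{d_2/d_1})$, $0\le s\le1$, whose length is at most three. Following this curve at unit speed reaches the origin. ∎

### 4.3. Failure of Every Drift-Independent Cost

**Theorem 5 (Nonexistence of a universal cost).** *Suppose that $D$ has at least two elements and $n\ge9$, or that $\{1,2\}\subseteq D$ and $n\ge7$. Let $\Omega$ contain the ball $|x|\le3\varrho$ with $\varrho>0$, and let $\ell$ satisfy Assumption 1. For every $T_s>0$ and $G\ge1$, there exist $f\in\mathcal P_D^n$, an initial state with $|x_0|\le3\varrho$, and $E\ge1$ such that:*

*(i) some admissible trajectory from $x_0$ has cost at most $E$;*

*(ii) every trajectory in $\Omega$ from $x_0$ with $|x(t)|\le\varrho/2$ at a time $t\le T_s$ satisfies $\int_0^t\ell\,ds>GE$.*

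*In particular, no optimal trajectory from $x_0$ settles by $T_s$.*

*Proof.* Scaling the state and input by $\varrho$ preserves $\mathcal P_D^n$ and Assumption 1, so let $\varrho=1$. For $\Lambda\ge1$, define
$$\bar\ell=1+\max_{|x|,|u|\le3}\ell(x,u),\qquad E=\bar\ell\,(\Lambda+C_0+3),$$
and
$$\mathcal U=\Big\{u:\ \int_0^{T_s}\Theta(|u|)\,dt\le GE+C_\ell T_s\Big\}.$$
Let $\epsilon(L)=\sup_{v\ge L}v/\Theta(v)$, which tends to zero as $L\to\infty$. For $u\in\mathcal U$,
$$\int_0^{T_s}(|u|-L)_+dt\le\epsilon(L)(GE+C_\ell T_s).$$
Hence $\mathcal U$ is uniformly integrable. Fixing $L$ with $\epsilon(L)G\bar\ell\le1/2$ also gives $\|u\|_{L^1}\le\Lambda/2+C$, with $C$ independent of $\Lambda$. For large $\Lambda$, Proposition 2 therefore applies with $T=T_s$.

The trajectory of Proposition 2(ii), extended by zero, proves (i). Suppose that a trajectory has $\int_0^t\ell\,ds\le GE$ for some $t\le T_s$. By Assumption 1, its input on $[0,t]$, extended by zero, belongs to $\mathcal U$. Proposition 2(i) gives $|x(t)|>1/2$, which proves (ii).

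Finally, a trajectory that settles by $T_s$ incurs no cost afterward. Its total cost exceeds $GE\ge E$, so it is not optimal. ∎

**Corollary 1 (Classification of polynomial dictionaries).** *Let $n\ge9$, $\Omega=\mathbb R^n$ and $T_s>0$. A cost that satisfies Assumption 1 and is universal for $\mathcal P_D^n$ with deadline $T_s$ exists if and only if $D$ has exactly one element.*

*Proof.* If $D=\{d\}$, then $\mathcal P_D^n\subset\mathcal H_d^n$, and Theorem 2 supplies such a cost. Otherwise, Theorem 5 applies. ∎

**Remark 4 (Scope of the obstruction).** Theorem 5 holds on arbitrarily small operating sets. Since $G$ is arbitrary, accepting a fixed factor of suboptimality does not restore the deadline for a positive-definite cost. For $\ell\ge0$, part (ii) also excludes practical convergence of optimal trajectories to the ball of radius $\varrho/2$ by the deadline. The weights in the counterexample are very large, and the theorem makes no claim when they have a known bound. It also does not cover terminal constraints, costs that depend on time, or costs adapted from data.

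## 5. Conclusion

For fully actuated plants, the structure of the drift class decides whether a predefined-time cost can be written down in advance. Homogeneous drifts of a known degree and o-minimal gradient families require no information about the weights. For the linear-plus-quadratic dictionary in dimension at least seven, a cost satisfying Assumption 1 must use some information about the weights, such as that supplied by the identifier of Vu (2026a).

In dimension one, every polynomial drift is a gradient, so Theorem 4 covers every $D$. The classification in dimensions two through eight is not completed here. Accounting for the learning transient under the cost (2) also remains open.

## Appendix A. Proof of Lemma 2

Let $H$ bound $|h|$, and let $\omega$ be a bounded, nondecreasing common modulus of continuity in $t$. Variation of constants gives
$$\begin{aligned}
\zeta(t)-\bar h(t)={}&e^{-at}\big(\bar h(0)-\bar h(t)\big)+\int_0^tae^{-a(t-s)}\big[h(s,a^2s)-h(t,a^2s)\big]ds\\
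&+\int_0^tae^{-a(t-s)}\big[h(t,a^2s)-\bar h(t)\big]ds\\
&+\int_0^te^{-a(t-s)}v(s)\,ds+\int_0^tae^{-a(t-s)}\Delta(s)\,ds .
\end{aligned}$$

The first term is bounded by $\omega(a^{-1/2})+2He^{-\sqrt a}$. The second is bounded by $\int_0^\infty e^{-s}\omega(s/a)\,ds$, which tends to zero by dominated convergence.

In the third term, the bracket has zero mean and period $2\pi/a^2$ in $s$. Its primitive from $s=0$ is therefore bounded by $4\pi H/a^2$, and integration by parts bounds the term by $8\pi H/a$.

For every $L>0$, the fourth term is bounded by $L/a+\int_0^T(|v|-L)_+ds$. Taking $L=\sqrt a$ shows that it tends to zero uniformly. The last term is bounded by $\|\Delta\|_\infty$. ∎
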